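# Frequency-Penalized Transformers: Periodicity and Universality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahvonen et al. showed that floating-point encoder–decoder transformers generate ultimately periodic sequences, so that autoregression can be eliminated from them. We ask what happens when the decoder applies a frequency penalty, a standard remedy for looping. First, greedy outputs can become aperiodic, although every infinite one still contains arbitrarily long loops. Second, it remains decidable whether a given token is generated, so autoregression can still be eliminated from language recognition. Finally, it is undecidable whether a given *pair* of consecutive tokens is generated. In fact, there is one finite table of permitted token pairs such that every language model obeying it simulates a universal machine under the penalty. This holds for every penalty strength, for greedy decoding and for sampling, and for any probabilities on the permitted tokens that are bounded away from zero.

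## 1 Introduction

Text generated by transformers [17] tends to fall into loops [6]. Ahvonen et al. [1] proved that this is unavoidable for deterministically decoded floating-point encoder–decoder transformers without positional encodings. After finitely many steps, such a transformer remembers nothing new except its last token. Its infinite outputs are therefore ultimately periodic, and they can be described by sentences of counting propositional logic (CPL).

In practice, loops are often discouraged by a *frequency penalty*: the logit of each token is lowered in proportion to the number of times the token has already appeared. The framework of [1] does not cover this, since there the next token depends only on the transformer's output vector. In this paper, we determine which conclusions of [1] survive the penalty.

In Section 3.1, we give a three-token example with an aperiodic output. Even so, the penalty never removes long loops.

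**Proposition 3.** *Every infinite penalized greedy output of an encoder–decoder transformer contains all powers of some non-empty word. If all tokens other than EOS are always available, then the output is ultimately periodic, and these tokens occur equally often in the period.*

In Section 3.2, we show that the characterization of recognized languages survives and remains effective.

**Theorem 4.** *For penalized encoder–decoder transformers, it is decidable whether the greedy output contains a given token, and the probability that the sampled output contains it is computable to any precision. Under greedy decoding they recognize exactly the commutative star-free languages, and an equivalent CPL-sentence is computable.*

Our main result, in Section 4, is that a penalty and a fixed list of permitted token pairs suffice for universal computation. A model *follows* a graph $G$ after a prompt $w$ if it first emits $w$, and from then on gives positive scores exactly to the out-neighbours of its last token. Let $\mathsf{HALT}\subseteq\mathbb N$ be the halting set, and let $\theta$ be the factor by which each use of a token lowers its score.

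**Theorem 5.** *There is a finite directed graph $G$ with an edge $ab$ that has the following property. Given $n\in\mathbb N$ and rationals $\eta,\theta,\delta\in(0,1)$, one can compute a prompt $w$ such that, for every model that follows $G$ after $w$ with positive scores at least $\eta$,*
$$\text{the $\theta$-penalized output contains } ab \iff n\in\mathsf{HALT}.$$
*This holds under greedy decoding, and with probability at least $1-\delta$ under sampling.*

The scores may depend on the whole history, even adversarially, and the probability bound covers the entire infinite run. It follows that Theorem 4 is sharp.

**Theorem 6.** *Fix any rational $\theta\in(0,1)$. Over a fixed vocabulary, it is undecidable whether the $\theta$-penalized greedy output of an encoder–decoder transformer contains $ab$. Under sampling, the probability of this event cannot be computed within any fixed error below $1/2$.*

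Section 5 concludes and discusses limitations.

**Related work.** The closest work is [1], whose transformers and logical characterization we use. Li & Cotterell [10] and Nowak et al. [14] give finite-state descriptions of fixed-precision decoders. Chen & Wang [5] study when repetition loops lock under truncated sampling, and bound the time that a growing penalty needs to unlock one. Blumer et al. [4] show that the token frequencies of real-valued transformers need not converge, even without a penalty. To our knowledge, the computational power of the penalty has not been studied.

The Turing-completeness results of Pérez et al. [15] and Merrill & Sabharwal [11] use attention with growing precision. Lewandowski et al. [9] obtain universality from an extended decoding procedure that reads earlier output back. In Theorem 5, the model may be one fixed Markov chain, and the only other memory is the histogram kept by the penalty.

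On a graph with equal scores, penalized greedy decoding is the *node counting* walk, which covers strongly connected graphs but can take exponential time [7]. The proof of Theorem 4 adapts the usual covering argument. The sampled version is the "true" self-avoiding walk [2]. We know of no earlier universality result for either walk.

Our proof borrows uncomputation from Bennett [3] and reversible counter machines from Morita [13]. Irrational rotations were used as counters in ray tracing by Reif et al. [16]. On a logarithmic scale, our loop networks approximately follow the update rule of Korf's LRTA\* [8].

## 2 Preliminaries

Let $\Sigma$ be a finite vocabulary and let $\Gamma=\Sigma\cup\{\mathrm{EOS}\}$. We write $\#_b(w)$ for the number of occurrences of $b$ in $w$, and omit $w$ when it is the output so far. A sequence **contains** a word if the word occurs in it as a contiguous block.

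### 2.1 Penalized decoding

A **model** assigns to each history $w\in\Sigma^*$ and each $b\in\Gamma$ a **score** $p(b\mid w)\in[0,1]$. The token $b$ is **available** if its score is positive. Some token is always available, and $\eta>0$ denotes a lower bound on the positive scores.

For $\theta\in(0,1)$, the **penalized score** of $b$ is
$$p(b\mid w)\,\theta^{\#_b(w)}.$$
This amounts to subtracting $\ln(1/\theta)$ from the logit of $b$ for each earlier occurrence. **Greedy decoding** emits a token of maximal penalized score, breaking ties by a fixed order. **Sampling** emits each token with probability proportional to its penalized score. Both stop at EOS. Changing the sampling temperature only changes the scores and $\theta$. In algorithmic statements, $\theta$ is rational.

The following is our only probabilistic tool.

**Lemma 1.** *Let $\mathcal H$ be a set of histories at which $b$ is available and $\#_{b'}-\#_b\ge d$. Suppose that every run emits $b$ at no more than $C$ histories in $\mathcal H$. Then sampling emits $b'$ at some history in $\mathcal H$ with probability at most $C\theta^d/\eta$. If $\theta^d<\eta$, greedy decoding never does so.*

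*Proof.* At each history in $\mathcal H$, the penalized score of $b'$ is at most $\theta^d/\eta$ times that of $b$. This settles the greedy case. For sampling, sum the resulting inequality of probabilities over $\mathcal H$. The expected number of emissions of $b'$ is then at most $\theta^d/\eta$ times that of $b$, and the latter is at most $C$. ∎

### 2.2 Encoder–decoder transformers

Transformers are as in [1]: they have one floating-point format, soft attention, sums taken in increasing order, strict masking and no positional encodings. Each comes with a **scoring function** that maps its output vector to a non-zero vector of rational scores, for example by reading off the final softmax. With an input word fixed, this gives a model. Zero scores can arise from underflow, from masking, or from truncation applied before the penalty.

We use Theorem 3 of [1]: transformers without the final softmax and tuples of formulae of the logic $\mathrm{GPTL}^-$ can be effectively translated into each other. This logic has token predicates, Boolean connectives and two kinds of modalities: "at least $k$ input positions satisfy $\psi$" and "some earlier decoder position satisfies $\psi$". The next consequence is implicit in the proofs of Theorem 6 and Proposition 7 of [1].

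**Proposition 2** ([1]). *For a given transformer and input, the scores depend only on a **state** $(a,\Psi)$, where $a$ is the last token and $\Psi$ is a subset of a fixed finite set. Emitting $b$ leads to the state $(b,g(a,\Psi))$, where $g(a,\Psi)\supseteq\Psi$. These data are computable. They depend on the input only through its token counts capped at a computable bound.*

Here $\Psi$ is the set of subformulae that held at some earlier decoder position.

## 3 What survives the penalty

### 3.1 Periodicity

Consider a model that starts with $a$ and then permits
$$a\to\{b,c\},\qquad b\to\{a\},\qquad c\to\{a,c\},$$
with equal scores within each set and alphabetical tie-breaking. For every $\theta$, its greedy output is the aperiodic sequence
$$\prod_{n\ge1}(ab)^n\,a\,c^{\,n+1}.$$
Indeed, before the $n$th block we have $\#_a=\#_c=\#_b+n-1$. Hence $b$ beats $c$ exactly $n$ times, and $c$ then needs $n+1$ emissions to catch up with $a$.

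The loops in this example grow longer and longer. Long loops are in fact unavoidable.

**Proposition 3.** *Every infinite penalized greedy output of an encoder–decoder transformer contains all powers of some non-empty word. If all tokens other than EOS are always available, then the output is ultimately periodic, and these tokens occur equally often in the period.*

*Proof.* A configuration consists of the state and the differences $\#_b-\#_{b'}$ for $b,b'\in\Sigma$. Choose an integer $d$ with $\theta^d<\eta$. Since EOS is never chosen, the next token depends only on the state and the differences truncated to $[-d,d]$.

View the differences as points of the compact space $\mathbb Z\cup\{\pm\infty\}$, and let $\Omega$ be the set of accumulation points of the run. The step map extends continuously to $\Omega$ and maps it into itself. Every finite word generated from a point of $\Omega$ is contained in the output.

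Take a point of $\Omega$ with as many infinite differences as possible. Along its orbit these stay infinite. The others stay bounded, since otherwise some accumulation point of the orbit would have more infinite differences. The orbit is therefore finite and generates an ultimately periodic sequence. This proves the first claim.

If all of $\Sigma$ is always available, no token is emitted while its count exceeds another by $d$ or more. All differences are then bounded, so a configuration repeats. Boundedness also forces equal counts in the period. ∎

### 3.2 Language recognition

As in [1], a transformer **accepts** an input if its output contains a distinguished token.

**Theorem 4.** *For penalized encoder–decoder transformers, it is decidable whether the greedy output contains a given token, and the probability that the sampled output contains it is computable to any precision. Under greedy decoding they recognize exactly the commutative star-free languages, and an equivalent CPL-sentence is computable.*

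*Proof.* The idea is that the penalty forces every token that stays reachable to appear. Let $c$ be the given token. Call a finite output *settled* if it contains $c$, or ends with EOS, or leads to a state from which no sequence of available tokens contains $c$. This is decidable by Proposition 2. We show that the run has a settled prefix, almost surely in the sampled case.

Consider an infinite run. Let $\Psi$ be the final value of the second component of the state, and let $A$ be the set of tokens emitted infinitely often. For $a\in A$, the state $(a,\Psi)$ occurs infinitely often, so $g(a,\Psi)=\Psi$.

Suppose that some $b\notin A$ is available in such a state. Then there are $C$ and $b'$ such that $b'$ is emitted infinitely often while $b$ is available and $\#_b\le C$. Lemma 1 rules this out for greedy decoding. For sampling, it bounds the probability of such an emission at $\#_{b'}\ge d$ by $(C+1)\theta^{d-C}/\eta$, which tends to zero. There are countably many choices of $b,b',C$, so the event has probability zero.

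Thus only tokens in $A$ are reachable from $(a,\Psi)$. Either $c\in A$ and $c$ appears, or $c$ becomes unreachable.

To decide the greedy case, we run the model until the output is settled. For sampling, we enumerate outputs of increasing length until the unsettled ones have total probability below the desired error.

By Proposition 2, acceptance is a function of the capped token counts of the input, and we can now tabulate this function. By Theorem 6 of [1], such functions recognize exactly the commutative star-free languages and translate effectively into CPL. Conversely, every accepting transformer of [1] is a model with a single available token at each step, on which the penalty has no effect. ∎

## 4 Universality

### 4.1 A universal graph

A model with an arbitrary finite control could use token counts directly as counters. A walk on a graph has no such control: to change a count it must move to that token, and it then forgets where it came from. Moreover, by the proof of Theorem 4, it cannot leave part of a program unused while that part remains reachable. We therefore compute with the *ratios* of counts, in a process that keeps visiting every token.

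**Theorem 5.** *There is a finite directed graph $G$ with an edge $ab$ that has the following property. Given $n\in\mathbb N$ and rationals $\eta,\theta,\delta\in(0,1)$, one can compute a prompt $w$ such that, for every model that follows $G$ after $w$ with positive scores at least $\eta$,*
$$\text{the $\theta$-penalized output contains } ab \iff n\in\mathsf{HALT}.$$
*This holds under greedy decoding, and with probability at least $1-\delta$ under sampling.*

*Proof.* (Sketch.) (Counter machines ⇒ shear programs.) A shear program acts on bounded real registers. Its only conditional instruction compares two registers and, for one outcome, adds the same constant to both. We simulate a universal machine by such a program, for every initial vector in a small box. Details are in Appendix A.1.

(Loop networks ⇒ token graphs.) We group tokens into loops. The walk stays in a loop until the count of the loop reaches a prescribed multiple of the count of a neighbouring loop, and then moves there. Logarithms of counts are thus compared, copied and shifted by constants. The scores and the sampling noise cause only lower-order errors. Details are in Appendix A.2.

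(Shear programs ⇒ loop networks.) We build a network that runs the program while all counts grow geometrically. The two registers in a comparison may be arbitrarily close, so noise can decide the outcome. However, the incomplete passes left by earlier exits from a loop create a small bias. We arrange for this bias to push the registers apart *in the direction just chosen*, by more than all later errors combined. The noisy run then makes exactly the decisions of a noiseless run from a nearby initial vector. Details are in Appendix A.3. ∎

### 4.2 Token generation

**Theorem 6.** *Fix any rational $\theta\in(0,1)$. Over a fixed vocabulary, it is undecidable whether the $\theta$-penalized greedy output of an encoder–decoder transformer contains $ab$. Under sampling, the probability of this event cannot be computed within any fixed error below $1/2$.*

*Proof.* Let $\Sigma$ be the vertex set of $G$. Given $n$ and $\delta$, compute the prompt $w$ of Theorem 5 for $\eta=1/|\Sigma|$.

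Nested past modalities determine the decoder position up to any fixed bound. Hence, for each token, a formula of $\mathrm{GPTL}^-$ states that the token is available in a model that follows $G$ after $w$. By Theorem 3 of [1], we can construct a transformer that outputs the truth values of these formulae on every input. Let its scoring function return the uniform distribution on the available tokens. Both claims now follow from Theorem 5, taking $\delta$ small enough. ∎

Theorem 8 of [1] describes unpenalized outputs by two finite matrices of CPL-sentences. By Theorem 6, penalized outputs have no effective translation into any formalism in which the occurrence of a two-token word is decidable.

## 5 Conclusion

We have examined how a frequency penalty changes floating-point encoder–decoder transformers. It neither removes long loops nor changes the class of recognized languages, and questions about the occurrence of one token stay decidable. The generated sequences, however, go from ultimately periodic to computationally universal, and this is visible in a single pair of adjacent tokens. The computation is carried out by the penalty and the pattern of zero scores, and it tolerates sampling at any temperature.

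**Limitations.** We assume that the penalty uses exact counts over the whole output. With a bounded window, greedy decoding is again a finite-state process. Unavailable tokens are necessary for greedy universality by Proposition 3. The simulation is exponentially slow and uses a very large vocabulary, so we make no claim about trained models. We leave open whether ultimate periodicity of the penalized greedy output is decidable.

## A Proofs for Theorem 5

The proof has three parts, following the sketch. Throughout, $\log$ has base $4$ and $\Lambda=\{\log r: r\in\mathbb Q_{>0}\}$. This additive group contains $\frac12\mathbb Z$, and $\log_2p\in2\Lambda$ for every prime $p$.

### A.1 From counter machines to shear programs

A **shear program** on $m$ registers consists of amounts $\lambda_1,\dots,\lambda_{m-1}\in\Lambda$ and instructions $I_0,\dots,I_{N-1}$, where $N\ge2$. The instructions are applied cyclically and forever to a vector $x\in\mathbb R^m$. There are three kinds:

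- $\mathrm{add}(v)$ adds a vector $v\in\Lambda^m$;
- $\mathrm{swap}(i)$ exchanges $x_i$ and $x_{i+1}$;
- $\mathrm{shear}(i)$ adds $\lambda_i$ to both $x_i$ and $x_{i+1}$ if $x_i\le x_{i+1}$, and otherwise does nothing.

A run **signals** if it executes $\mathrm{shear}(1)$ at a moment when $x_1>x_2$.

**Lemma 7.** *There are a shear program and a number $R$ such that, given $n$, one can compute a non-empty open box $U_n\subseteq\mathbb R^m$ with the following property. Every run that starts in $U_n$ stays in $[-R,R]^m$, and it signals if and only if $n\in\mathsf{HALT}$.*

*Proof.* We store each counter as a point on a circle and regard it as zero when the point lies in a window. If the window proves too wide, we undo the computation and try another.

**The machine.** A rule of a counter machine leads from one state to another. It tests one counter for being zero, tests it for being positive, or changes it by $-1$, $0$ or $1$. A machine is *deterministic* if any two rules leaving the same state are opposite tests of one counter. It is *reversible* if the same holds for rules entering the same state.

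Morita [13] showed that every deterministic counter machine has a deterministic reversible equivalent. The latter has additional counters, initially zero. It reaches its final state on the same inputs, with the same values in the original counters.

Apply this to a machine [12] that recognizes $\mathsf{HALT}$ and restores its input before stopping. We obtain a reversible machine $M$ with $k$ counters which, from $(q_0,n,0,\dots,0)$, reaches its final state $q_f$ if and only if $n\in\mathsf{HALT}$. In that case its first counter ends with the value $n$.

A halting run on $n$ never re-enters a configuration $(q_0,n',0,\dots,0)$. If $n'=n$, the run would cycle. If $n'\ne n$, the run on $n'$ would end with the wrong first counter.

**Counters on a circle.** Let $\alpha=\log_23$. A *point* consists of a state and numbers $\ell,y_1,\dots,y_k,\ell_*,y_*\in[0,1)$, with arithmetic modulo $1$. The state is one of $M$, or one of two new states *search* and *load*. Call $y_i$ *small* if $y_i<\ell$, and call $y_*$ *small* if $y_*<\ell_*$.

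Define a partial map $\varphi$ on points as follows.

1. From *search*, go to *load* if $y_1,\dots,y_k$ are small.
2. In *load*, if $y_*$ is not small, subtract $\alpha$ from $y_*$ and add $\alpha$ to $y_1$, provided that the new $y_1$ is not small.
3. From *load*, go to $q_0$ if $y_*,y_2,\dots,y_k$ are small.
4. In a state of $M$ other than $q_f$, follow the rules of $M$, reading "small" as "zero". An increment adds $\alpha$, provided that the new value is not small. A decrement subtracts $\alpha$, provided that the old value is not small. The map is undefined if the result would have state $q_0$ with $y_2,\dots,y_k$ small.

The map $\varphi$ is injective. The images of (1) and (2) differ in whether $y_1$ is small. The images of (3) and (4) are disjoint by definition, and (4) is injective because $M$ is reversible. No image has the state *search*.

Given $n$, choose $\ell_*>0$ smaller than the distances of $\alpha,2\alpha,\dots,n\alpha$ from $\mathbb Z$. Choose $y_*$ with $y_*-n\alpha\in(0,\ell_*)$ modulo $1$. These are open conditions, and they ensure that $y_*$ first becomes small after $n$ subtractions.

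An *attempt* is a maximal $\varphi$-orbit that starts in *search* with these values. If it gets past (1), it simulates a prefix of the process that loads $n$ and then runs $M$. To see this, let $y_i^0$ be the initial value of $y_i$, so that a counter value $j$ is represented by $y_i^0+j\alpha$. This number is small for $j=0$. For each positive $j$ reached, it was checked not to be small when $j$ was first reached. In particular, an attempt can reach $q_f$ only if $n\in\mathsf{HALT}$.

Conversely, let $n\in\mathsf{HALT}$, and let $C$ bound the counters during the run. Then all attempts are finite. An attempt reaches $q_f$ if all $y_i^0$ lie in $(0,\ell)$ and $\ell$ is smaller than the distances of $\alpha,\dots,C\alpha$ from $\mathbb Z$. These conditions define a non-empty open subset of the torus of values $(\ell,y_1,\dots,y_k)$.

**Trying all windows.** Let $\rho$ translate $(\ell,y_1,\dots,y_k)$ by the base-$2$ logarithms of $k+1$ distinct odd primes. These numbers and $1$ are linearly independent over $\mathbb Q$. By Kronecker's theorem, every forward orbit of $\rho$ is dense in the torus.

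Give each point $c$ a direction and define
$$
\Phi(c,+)=\begin{cases}(\varphi(c),+)&\text{if }c\in\operatorname{dom}\varphi,\\(c,-)&\text{otherwise,}\end{cases}
\qquad
\Phi(c,-)=\begin{cases}(\varphi^{-1}(c),-)&\text{if }c\in\operatorname{im}\varphi,\\(\rho(c),+)&\text{if $c$ is in \textit{search}.}\end{cases}
$$
The four cases have disjoint images, so $\Phi$ is injective. Started in *search* with direction $+$, it runs an attempt. If the attempt ends, it retraces it, applies $\rho$ and starts the next one. Hence, for *every* initial $(\ell,y_1,\dots,y_k)$, the orbit is defined forever, and it reaches $(q_f,+)$ if and only if $n\in\mathsf{HALT}$.

**Conditional additions.** We may use finitely many operations of the form "if $x-y\ge c$, add $\lambda$ to $x$ and $y$", where $x,y$ are registers and $c,\lambda\in\Lambda$. For this, pad with unused registers until every required $\lambda$ is some $\lambda_i$ with $i\ge2$. Move the two registers there by swaps, and handle $c$ by adding constants before and after the shear.

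For a third register $z$ and $\lambda\in2\Lambda$, the following sequence performs "if $x-y\ge c$, add $\lambda$ to $z$". Here $K$ is an integer that is large compared with $|\lambda|$ and the register values.

1. If $x-y\ge c$, add $K$ to $x$ and $y$.
2. If $x-z\ge K/2$, add $\lambda/2$ to $x$ and $z$.
3. If $y-z\ge K/2$, add $\lambda/2$ to $y$ and $z$.
4. If $x-y\ge c$, add $-K-\lambda/2$ to $x$ and $y$.

Either all four conditions hold or none does. A negated condition is handled by adding $\lambda$ unconditionally and $-\lambda$ conditionally.

We read all values as differences from one reference register, and represent an integer by any number at distance less than $1/2$ from it. A *zone* is a conjunction of conditions $x-y\ge c$ and their negations. We can condition an addition on any zone that does not mention the target register. To do so, count the satisfied conditions in a scratch register, test the count, and undo the counting.

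**The program.** Number the pairs of a state and a direction by integers, giving $(q_f,+)$ the largest number. The domain of $\Phi$ then splits into finitely many disjoint zones $Z_1,Z_2,\dots$, and on $Z_j$ the map is a translation by a vector $v_j$ over $2\Lambda$. The images $Z_j+v_j$ are zones, and they are disjoint by injectivity.

Using a second scratch register $e$, initially zero, the program does the following.

1. For each $j$, add $j$ to $e$ if the point is in $Z_j$.
2. For each $j$, add $v_j$ to the point if $e$ represents $j$.
3. For each $j$, subtract $j$ from $e$ if the point is in $Z_j+v_j$.

This applies $\Phi$ and restores the reference and scratch registers. Finally, the program compares the state register with the number of $(q_f,+)$ minus $1/2$. It uses $\mathrm{shear}(1)$ with $\lambda_1=0$ and the state register in position $1$. This is its only use of $\mathrm{shear}(1)$.

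All values are bounded independently of $n$. For $U_n$, take a small enough box around a vector that represents $(\textit{search},+)$ with $\ell=y_1=\dots=y_k=1/2$, zero scratch registers, and $\ell_*,y_*\in(0,1)$ as above. ∎

### A.2 From loop networks to token graphs

A **loop network** is a finite directed graph without self-loops. Each vertex $v$ has a non-empty ordered list of outgoing edges. The $k$th edge has a target $v_k$ and a positive integer **ratio** $r_{v,k}$.

In the associated **token graph**, this edge contributes a **switch** $c_{v,k}$ and a set $F_{v,k}$ of $r_{v,k}$ **fillers**. The **entry** of $v$ is $e_v=c_{v,1}$. The permitted steps are as follows.

- From $c_{v,k}$, go to a filler in $F_{v,k}$ or to $e_{v_k}$.
- From a filler in $F_{v,k}$, go to the cyclically next switch of $v$.

A **visit** to $v$ is a maximal block of tokens belonging to $v$. It starts with $e_v$, and it **takes** the $k$th edge if it ends with $c_{v,k}$. The **level** $H(v)$ is the count of $e_v$ at the end of the latest visit to $v$.

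Fix a positive integer $S$ and initial levels with $S\le H(v)\le r_{v,k}H(v_k)$ for all edges. The corresponding prompt contains $H(v)$ copies of each $e_v$. For each edge it also contains $H(v)-S$ fillers, spread as evenly as possible over $F_{v,k}$. It ends with one additional entry token, which starts the first visit.

**Lemma 8.** *Let $\Delta_s=\lceil\sqrt{S+s}\,\rceil$, and let $S$ exceed a bound computable from the network and $\eta,\theta,\delta$. For every model that follows the token graph after this prompt, the following holds under greedy decoding, and with probability at least $1-\delta$ under sampling.*

*All visits are finite. Suppose that the $s$th visit is to $v$, and let $d_k$ be $S$ plus the number of visits to $v$, including this one, that took one of its first $k$ edges. Then at the end of the visit,*
$$H(v)\le r_{v,k}H(v_k)+d_k+r_{v,k}\Delta_s\quad\text{for every }k,$$
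$$H(v)\ge r_{v,k}H(v_k)+d_k-r_{v,k}\Delta_s\quad\text{for the edge $k$ taken.}$$

*Proof.* Each filler races against the entry token that competes with it. Call the $s$th visit *bad* if, at some switch $c_{v,k}$ and for some $f\in F_{v,k}$, one of the tokens $f$ and $e_{v_k}$ is emitted while its count exceeds that of the other by at least $\Delta_s$.

Fix $f$ and a value of the difference between the two counts. Within one visit, each of the two tokens is emitted at most once at this difference, because $f$ changes the difference for the rest of the visit and $e_{v_k}$ ends the visit. We apply Lemma 1 with $C=1$ and sum over fillers and differences. This shows that the visit is bad with probability at most
$$\frac{2|\Sigma|\,\theta^{\Delta_s}}{\eta(1-\theta)}.$$
For large $S$, the sum over $s$ is below $\delta$, and greedy decoding has no bad visits.

Assume that no visit is bad. Every visit is finite, since an infinite one would make some filler count unbounded while the competing count stays fixed.

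Initially $\#_f\le H(v_k)$ for $f\in F_{v,k}$, and neither levels nor $\Delta_s$ decrease. Thus $\#_f\le H(v_k)+\Delta_s$ at the end of the $s$th visit. For the edge taken, we also have $\#_f\ge H(v_k)-\Delta_s$.

Finally, each emission of $e_v$ starts a pass through the switches of $v$. The pass emits one filler from $F_{v,k}$ unless it takes one of the first $k$ edges. Hence
$$H(v)=\sum_{f\in F_{v,k}}\#_f+d_k,$$
and both inequalities follow. ∎

The term $d_k$ is the bias mentioned in the sketch. It can grow linearly with the number of visits, whereas the noise $\Delta_s$ grows like a square root.

### A.3 From shear programs to loop networks

We now prove Theorem 5. Informally, each register is the alarm time of a clock, and a hub repeatedly calls the clock whose alarm comes first. Two clocks interact when their alarms are close. Storage cells shift the alarms so that the right pair meets for each instruction.

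Take the program and the bound $R$ from Lemma 7. Instruction indices are read modulo $N$.

**Constants.** Choose an integer $D$ with
$$D\ge10(R+1),\qquad D\ge10|\lambda_i|\ \text{ for all }i,\qquad 4^{D/2}\ge65m,$$
and put $B=4D(m+1)$. To each instruction $I_t$ we assign a number $\kappa_t$ and offsets $o_{t,j},o'_{t,j}$ for $1\le j\le m$. Both offsets equal $4Dj$, except as shown below.

| $I_t$ | $\kappa_t$ | Exceptional offsets |
|---|---|---|
| $\mathrm{add}(v)$ | 0 | $o'_{t,j}=4Dj-v_j$ for all $j$ |
| $\mathrm{swap}(i)$ | 1 | $o_{t,i+1}=4Di+D/2$, $\ o'_{t,i}=4Di-D/2$, $\ o'_{t,i+1}=4Di$ |
| $\mathrm{shear}(i)$ | 2 | $o_{t,i+1}=4Di$, $\ o'_{t,i}=o'_{t,i+1}=4Di-D-\lambda_i$ |

All offsets lie in $\Lambda\cap[0,B]$, since $|v_j|\le2R$. For a number $E\ge5B$ chosen below, set
$$\tau_{t+1}=\tau_t+(2\kappa_t+1)E.$$
The value $\tau_0$ affects only the prompt.

**The network.** The vertices are a **hub** $\mathsf h$, **lanes** $L_1,\dots,L_m$, and **cells** $C_{j,\nu}$ for $1\le j\le m$ and $\nu\in\mathbb Z/N\mathbb Z$. Each edge has a **delay** $w$ and a ratio.

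| Edge | Delay $w$ | Ratio |
|---|---|---|
| $\mathsf h\to L_j$ | $0$ | $4^{2E}$ |
| $L_j\to C_{j,\nu}$ | $0$ | $1$ |
| $L_j\to\mathsf h$ | $2E$ | $1$ |
| $L_i\to L_{i+1}$ | $2E-D$ | $4^w$ |
| $L_{i+1}\to L_i$ | $2E-D-\lambda_i$ | $4^w$ |
| $C_{j,\nu}\to\mathsf h$ | $\tau_N-\tau_0+E+o_{\nu+1,j}-o'_{\nu,j}$ | $4^{w-2E}$ |

At each lane, the edges to cells are listed first.

Every ratio other than $1$ is a positive integer power of $4^E$ times a rational that does not depend on $E$. Choose $4^E$ to be a large common multiple of the denominators of these rationals. All ratios are then integers.

Let $G$ be the token graph. Let $a$ be the switch of the edge $L_2\to L_1$, and let $b$ be the entry of $L_1$. None of these depends on $n,\eta,\theta,\delta$.

The **clock** of a lane or cell is $T(v)=\log H(v)$, and that of the hub is $T(\mathsf h)=\log H(\mathsf h)-2E$. The **offer** of an edge is its delay plus the clock of its target. By the table, $H(v)=r_{v,k}H(v_k)$ holds exactly when $T(v)$ equals the offer of the $k$th edge.

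**The invariant.** We will divide the run into **ticks** $t=0,1,\dots$. Each has at most $7m$ visits and starts with a visit to the hub. In each tick, every lane takes exactly one edge to a cell.

At the start of tick $t$, all levels are at least $4^{\tau_t}$, and the network stores vectors $z^t,\dots,z^{t+N}\in[-R,R]^m$ in the sense that
$$T(L_j)=\tau_t+o_{t,j}+z^t_j,\qquad T(C_{j,t'-1})=\tau_{t'}+o_{t',j}+z^{t'}_j\quad(t<t'\le t+N).\tag{1}$$
Up to small errors, tick $t$ moves $z^{t+1}$ into the lanes and stores $z^{t+N+1}=I_t(z^t)$. The network thus runs $N+1$ interleaved **threads** of the program.

**The prompt.** Choose an open cube $U\subseteq U_n$ on which all comparisons in the first $N$ instructions have constant outcomes. This only requires avoiding finitely many known hyperplanes. Let $z^0$ be the centre of $U$, and let $z^1,\dots,z^N$ be its successive images under the program.

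Put
$$\sigma_t=S+t,\qquad \epsilon_t=\sigma_t4^{-\tau_t}.$$
Choose $S\ge2$ so large that Lemma 8 applies and $r\lceil\sqrt{7m\sigma}\,\rceil\le\sigma/2$ for every ratio $r$ and every $\sigma\ge S$. Then choose $\tau_0$ so large that $100m\epsilon_0$ is smaller than both $1/4$ and half the side length of $U$. Note that
$$\epsilon_{t+1}\le2\cdot4^{-(2\kappa_t+1)E}\epsilon_t\le\epsilon_t/2.\tag{2}$$

Define the initial clocks by (1) and $T(\mathsf h)=\tau_0-E/2$. Round the levels to integers, which changes each clock by at most $\epsilon_0$. Since $E\ge5B$, the table shows that every clock is below all offers at its vertex. The initial levels therefore meet the requirement of Section A.2.

We use the prompt defined there, with the first visit at the hub. This prompt does not contain $a$. From now on, assume the conclusion of Lemma 8. The rest of the proof is deterministic and proceeds by induction on the visits.

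**One visit.** Suppose that the run has followed the invariant so far. Consider a visit in tick $t$ that ends with level $H$, and put $u=\sigma_t/H\le\epsilon_t$.

Its index $s$ satisfies $S+s\le7m\sigma_t$. In Lemma 8 we thus have $d_k\le7m\sigma_t$ and $r_{v,k}\Delta_s\le\sigma_t/2$. For an edge between lanes we also have $d_k\ge\sigma_t$, because the edges to cells are listed first. Divide the inequalities of the lemma by $H$ and take logarithms, using $|\log(1+x)|\le|x|$ for $|x|\le1/4$. This gives three facts.

- **(V1)** The new clock equals the offer of the edge taken, plus an **error** of absolute value at most $8mu$.
- **(V2)** That offer exceeds no other offer at the vertex by more than $16mu$.
- **(V3)** If the edge taken joins two lanes, the error is at least $u/4$.

In particular, an edge whose offer is at least $1$ below all the others is taken.

**Waves.** Tick $t$ consists of waves $f=0,\dots,\kappa_t$, in each of which every lane is visited once. At the start of wave $f$, the lane clocks lie in $\tau_t+2fE+[0,B]$.

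If $I_t$ is $\mathrm{swap}(i)$ or $\mathrm{shear}(i)$, call $L_i$ and $L_{i+1}$ *partners* and give both the *slot* $4Di$. Every other lane $L_j$ has the slot $4Dj$. Relative to $\tau_t+2fE$, the calculations below keep partners within $1.2D$ of their slot, and the other lanes within $0.1D$ of theirs. Clocks in different slots are therefore more than $2D$ apart, and the hub calls the slots in increasing order.

Let $f<\kappa_t$, and consider the offers at a lane being visited. The hub offers $T(\mathsf h)+2E$. Each cell offers at least $\tau_{t+1}$, which is higher by at least $E-B$. A neighbouring lane that is in a later slot, or was already visited in this wave, has clock at least $T(\mathsf h)+2D$. Its offer exceeds that of the hub by at least $0.9D$. Only an unvisited partner can therefore compete with the hub.

So a lane without a partner returns to the hub, and its clock advances by $2E$, up to errors.

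Now suppose that the hub calls a partner with clock $X$, while the other partner has clock $Y$. Write the delay of the edge from the first to the second as $2E-D'$, where $D'\in\{D,D+\lambda_i\}$. Up to the error of the hub, this edge undercuts the offer of the hub by $X-Y+D'$. If it is taken, the second partner returns to the hub. Up to errors, the two clocks then change by
$$(X,Y)\mapsto(Y+2E-D',\ X+2E).\tag{3}$$

**Swaps.** Here the clock of $L_{i+1}$ exceeds that of $L_i$ by between $0.3D$ and $0.7D$. So $L_i$ is called first, and (3) applies with $D'=D$. Relative to the offsets $o'_{t,j}$, the two registers have been exchanged.

**Shears: the first wave.** Here $|X-Y|\le0.2D$, so (3) applies whichever partner is called first. Define $X'$ and $Y'$ so that the new clocks are exactly $Y'+2E-D'$ and $X'+2E$. Put $u_0=\sigma_t4^{-X-2E}$.

The hub and the second partner both end their visits with levels within a factor $2$ of $4^{X+2E}$. By (V2) and (V1),
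$$X\le Y+32mu_0,\qquad |X'-X|\le32mu_0.$$
The first partner ends with a much lower level, at most $4^{X+2E-0.7D+1}$. By (V3),
$$Y'-Y\ge4^{0.7D-2}u_0\ge4^{D/2}u_0\ge65mu_0.$$
Since $X\le\tau_t+E$, we obtain the key estimate
$$Y'-X'\ge u_0\ge4^{-3E}\epsilon_t.\tag{4}$$
Thus, even if the hub called the wrong partner, its choice is correct for the perturbed values $X',Y'$, with a margin.

**Shears: the second wave.** The same partner is called first, since its clock is now lower by more than $D/2$. Every visit after wave $0$ of this tick ends with level at least $4^{\tau_t+4E}$, and so has $u\le4^{-4E}\epsilon_t$.

The edge to the other partner undercuts the hub by at least $Y'-X'-8m4^{-4E}\epsilon_t$. By (4), this exceeds $16m4^{-4E}\epsilon_t$. Hence (V2) forces the edge to be taken, and (3) applies again.

Up to errors, the clocks are now $X'+4E-D'$ and $Y'+4E-D'$, in their original lanes. If $L_i$ was called first, then $D'=D$, and both registers have gained $\lambda_i$ relative to the offsets $o'_{t,j}$. Otherwise $D'=D+\lambda_i$, and both are unchanged. By (4), this is exactly the effect of $\mathrm{shear}(i)$ on the perturbed values.

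**The last wave.** For all three kinds of instruction, wave $\kappa_t$ starts with
$$T(L_j)=\tau_{t+1}-E+o'_{t,j}+z_j,$$
where $z$ is the result of the instruction, with the errors so far included.

At $L_j$, the cell $C_{j,t}$ offers at most $\tau_{t+1}+B$. All other offers are at least $\tau_{t+1}+E$. Each lane is therefore visited along the path $\mathsf h\to L_j\to C_{j,t}\to\mathsf h$. The order in which two partners are called does not matter here.

Up to errors, the lane receives the old clock of the cell, and the cell receives $\tau_{t+N+1}+o_{t+1,j}+z_j$. This restores the form of (1), and all levels are now at least $4^{\tau_{t+1}}$. The tick has used at most $2m+2m+3m=7m$ visits.

**The threads are exact runs.** It remains to show that the stored vectors stay in $[-R,R]^m$. Follow one thread. It is obtained from $z^0$ by applying the instructions in order, with certain outcomes of the comparisons, and adding errors along the way.

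Each coordinate is copied at most six times per tick. By (V1) and (2), its total error is at most $97m\epsilon_0$, including the initial rounding. If the thread executes a shear in tick $t$, then the total error on a coordinate after wave $0$ of that tick is at most
$$48m\Big(4^{-4E}\epsilon_t+\sum_{t'>t}\epsilon_{t'}\Big)\le96m\,4^{-4E}\epsilon_t<\tfrac12\,4^{-3E}\epsilon_t.\tag{5}$$

Once the outcomes are fixed, each instruction is a permutation of coordinates followed by a translation. We can therefore move all errors made so far to the start. This gives a vector $x\in U$ whose error-free trajectory, under the same outcomes, ends at the currently stored vector. At any earlier moment, this trajectory differs from the thread only by the errors made after that moment.

By (4) and (5), every outcome chosen by the network is the true outcome on this trajectory. The outcomes used to initialize the thread are also the true ones, by the choice of $U$. The stored vector thus lies on the genuine run from $x\in U_n$. By Lemma 7 it is in $[-R,R]^m$, which completes the induction.

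Finally, apply the same argument to all errors of the infinite thread, whose sum converges. Each thread makes exactly the decisions of a genuine run from some vector in $U_n$.

The word $ab$ appears precisely when the edge $L_2\to L_1$ is taken, that is, when a thread executes $\mathrm{shear}(1)$ with the outcome $x_1>x_2$. By Lemma 7, no thread does so if $n\notin\mathsf{HALT}$. If $n\in\mathsf{HALT}$, the thread that starts in the lanes does. This proves Theorem 5. ∎
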